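\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TP}{T_{\mathrm P}}
\newcommand{\pP}{\pi_{\mathrm P}}

\title{The limits of safe borrowing in prognostic covariate adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian prognostic covariate adjustment gains power by learning a prior on the bias of a prognostic model from $m$ historical trials. We ask how much of this gain survives when the biases are IID from an arbitrary unknown distribution. We use the Gaussian model with known variances and average error rates over the biases. A test is \emph{safe} if, for every bias distribution, it controls type I error and is at least as powerful as ordinary prognostic covariate adjustment at all effects up to $\Delta$ standard errors. For every finite $\Delta$, a safe improvement exists if and only if $m\ge2$. If the biases are only exchangeable, the threshold is three. The gain we guarantee at these thresholds is very small. For many trials, with sizes bounded below, we find the exact limiting power attainable by safe tests under centered normal biases. It depends on $m$ and $\Delta$ only through the limit of $(\log m)/\Delta$. It equals the power of the Bayesian analysis with the true prior when $\Delta=o(\log m)$, and it offers no gain when $\log m=o(\Delta)$.
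\end{abstract}

\section{Introduction}

A randomized trial supports valid inference without any assumption about earlier trials, but it pays for this with a concurrent placebo arm. Historical borrowing tries to recover part of that cost. It carries two risks: the type I error rate may rise, and power may fall below what the trial would have had on its own. This paper asks when both risks can be removed without knowing the distribution of the differences between trials.

\subsection{Bayesian prognostic covariate adjustment}

Prognostic covariate adjustment (PROCOVA) regresses the outcome on treatment and on a prediction of the placebo outcome \cite{schuler}. Walsh et al.\ \cite{walsh} add a $N(0,\lambda^2)$ prior on the standardized bias of that prediction. As $\lambda$ decreases, their analysis moves from PROCOVA to a single-arm trial. They choose $\lambda$ from the biases seen in past trials, and they leave reliable prior selection as an open problem. Later work replaces the normal prior by a mixture \cite{vanderbeek}.

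Any rule for learning the prior produces a test based on the past and present trials together. We study all such tests at once, so our lower bounds apply to every method of prior selection.

\subsection{Borrowing with guarantees}

When a uniformly most powerful test exists, borrowing cannot gain power under strict type I error control \cite{kopp}. One response is to average error rates over the differences between trials \cite{best}. Ling et al.\ \cite{ling} estimate a sub-Gaussian bias distribution nonparametrically and obtain intervals whose coverage error vanishes as the number of studies grows. Tan and Zrnic \cite{tan} obtain finite-sample coverage from exchangeable historical errors. We require finite-sample error control together with a guarantee against losing power, for every bias distribution. We know of no earlier borrowing method with both properties.

For point estimation, guarantees against losing accuracy go back to Stein \cite{stein,js,green}. The closest result on testing is due to Cohen and Sackrowitz \cite{cs}. For two normal samples with a common mean and unknown variances, they show that the one-sample $t$-test is admissible, but is improved by a similar test if the variance of that sample is bounded below. Our problem resembles theirs when the biases are normal. In our setting the whole bias distribution is a nuisance parameter.

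We use several known devices. Our shrinkage function is adapted from Stein \cite{stein}. Our lower bounds use Blyth's diffuse priors \cite{blyth} and Stein's distant alternatives \cite{hotelling}. Choosing a significance level with mean $\alpha$ from independent data amounts to weighting a $p$-value by an e-value \cite{iwr}, and obtaining that mean from symmetry is the idea of conformal e-prediction \cite{vovk}. Using independent data to divide a two-sided level between the tails is due to Yu and Hoff \cite{yu,hoff}, following Pratt \cite{pratt}.

\subsection{Our contributions}

We first determine how many historical trials are needed to improve uniformly on PROCOVA over a bounded range of effects, in the Gaussian model with known variances. The answer is two for IID biases and three for exchangeable biases (Theorems \ref{thm:upper} and \ref{thm:lower}). For two-sided tests the thresholds are the same, and the improved test has exact size at every fixed value of the biases (Theorem \ref{thm:two}).

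We then let the number of trials grow, and find the largest power that a safe test can have under the normal priors of \cite{walsh} (Theorem \ref{thm:frontier}). A single sequence of tests attains this limit for all $\lambda$, while remaining safe for all bias distributions.

Section \ref{sec:background} defines the problem, Sections \ref{sec:proposal} and \ref{sec:asymptotic} state the results, and Section \ref{sec:discussion} discusses their limitations. The proofs are in the appendices.

\section{Background}
\label{sec:background}

\subsection{Setup}

In the model of \cite{walsh}, a fraction $p$ of $n$ subjects is treated. Given the assignments $W_i$ and prognostic scores $M_i$, the outcomes are independent, with
\[
Y_i\sim N\big(\beta_0+\beta_1W_i+\beta_2(M_i-\bar M)+\bar M,\ \sigma^2\big).
\]
We treat variances as known. Let $\hat\beta_1$ be the least squares estimate, with standard error $\mathrm{se}$. Put $Z=\hat\beta_1/\mathrm{se}$ and $S_0=\sqrt n(\bar Y-\bar M)/\sigma$. The remaining sufficient statistic is the slope of $Y$ on $M$. It is independent of these two and its mean is unrestricted, so we discard it.

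Write $\delta=\beta_1/\mathrm{se}$ for the standardized effect and $b_0=\sqrt n\beta_0/\sigma$ for the standardized bias. Historical trial $j$ has $N_j$ controls, which give an estimate $S_j$ of its own bias $b_j=\sqrt n\beta_{0,j}/\sigma_j$. Given $b=(b_0,\dots,b_m)$, we therefore observe independent variables
\begin{equation}
\label{eq:model}
Z\sim N(\delta,1),\qquad S_0\sim N(b_0+\rho\delta,1),\qquad S_j\sim N(b_j,v_j)\quad(1\le j\le m).
\end{equation}
Here $v_j=n/N_j>0$, and $\rho=p\sqrt n\,\mathrm{se}/\sigma$, which approaches $\sqrt{p/(1-p)}$ in large trials. All our results concern \eqref{eq:model}.

We set $k=m+1$ and $v_0=1$, and fix a number $v\ge\max_{0\le j\le m}v_j$. A test is a measurable function $T(Z,S)\in[0,1]$, the probability of rejection. Its rejection rate $\pi_T(\delta)$ is averaged over the law of $b$. When the $b_j$ are IID from $G$, we also write $\pi_T(G,\delta)$ and $\E_{G,\delta}$.

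\subsection{Two benchmark analyses}

Fix a one-sided level $\alpha\in(0,1/2)$, which corresponds to $\alpha/2$ in \cite{walsh}. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha)$. The PROCOVA test is $\TP=1\{Z>z\}$. Its power is $\pP(\delta)=\Phi(\delta-z)$, whatever the biases.

On our scale, the prior of \cite{walsh} is $G_\tau=N(0,\tau^2)$ with $\tau^2=n\lambda^2$. The Bayesian analysis rejects when $U>zs_\tau$, where
\[
U=Z+\frac{\rho S_0}{1+\tau^2},\qquad s_\tau^2=1+\frac{\rho^2}{1+\tau^2}.
\]
Under $G_\tau$, the likelihood ratio of $\delta$ to $0$ is $\exp(\delta U-\delta^2s_\tau^2/2)$. So when the prior is correct this test is uniformly most powerful, with power $\Phi(\delta s_\tau-z)$.

\subsection{Safe analyses}

Let $0<\Delta<\infty$. A test $T$ is \emph{$\Delta$-safe} over a class of laws for $b$ if, under every law in the class,
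\[
\pi_T(\delta)\le\alpha\quad(\delta\le0),\qquad \pi_T(\delta)\ge\pP(\delta)\quad(0<\delta\le\Delta).
\]
When no class is named, we mean all IID laws.

Natural rules for choosing $\lambda$ need not be safe. With many large historical trials, Walsh et al.\ suggest the 95th percentile of the absolute biases. Suppose that $G$ has mass $0.96$ at zero and mass $0.04$ at a large positive value. The rule then selects $\lambda\approx0$, and its type I error rate approaches $0.96\alpha+0.04$. This is $6.4\%$ at a nominal $2.5\%$.

\section{Our proposal}
\label{sec:proposal}

We keep the PROCOVA $p$-value and let the historical data choose the level to which it is compared. First equalize the variances by setting $X_j=S_j+\xi_j$, with independent $\xi_j\sim N(0,v-v_j)$. If $b$ is exchangeable and $\delta=0$, then $X=(X_0,\dots,X_m)$ is exchangeable and independent of $Z$.

Let $A$ be either the identity or the centering projection $x\mapsto x-\bar x\mathbf 1$ on $\R^k$. Define
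\begin{equation}
\label{eq:g}
Q(x)=c^2+|Ax|^2,\qquad g(x)=\gamma\,\frac{x_0-\bar x}{Q(x)}.
\end{equation}
We reject the null hypothesis when
\begin{equation}
\label{eq:test}
1-\Phi(Z)\le\alpha+\varphi(z)\,g(X).
\end{equation}

\begin{theorem}
\label{thm:upper}
Take $\gamma=\rho/48$ and $c=84k\rho(\Delta+z+1)$. Suppose that either
\begin{enumerate}
\item[(i)] $m\ge2$, the biases are IID from any distribution, and $A$ is the identity; or
\item[(ii)] $m\ge3$, the biases have any exchangeable law, and $A$ is either matrix.
\end{enumerate}
Then the rejection rate $\pi(\delta)$ of \eqref{eq:test} is nondecreasing, $\pi(0)=\alpha$, and
\begin{equation}
\label{eq:gain}
\pi(\delta)-\pP(\delta)\ge\frac{\rho^2\,\delta\,\varphi(z-\delta)}{144\,k}\ \E_{\delta=0}\Big[\frac1{Q(X)}\Big]>0\qquad(0<\delta\le\Delta).
\end{equation}
\end{theorem}

\subsection{The number of historical trials}

Neither threshold can be lowered. Call a test \emph{translation invariant} if it is unchanged when the same constant is added to every $S_j$. The test \eqref{eq:test} has this property when $A$ is the centering projection.

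\begin{theorem}
\label{thm:lower}
For any $\Delta>0$, a test $T$ equals $\TP$ almost everywhere in each of the following cases:
\begin{enumerate}
\item[(a)] $m=1$, and $T$ is $\Delta$-safe over the IID normal laws $G_\tau$, $\tau>0$;
\item[(b)] $m=2$, and $T$ is $\Delta$-safe over all exchangeable laws;
\item[(c)] $m=2$, and $T$ is translation invariant and $\Delta$-safe over the IID normal laws $G_\tau$, $\tau>0$.
\end{enumerate}
\end{theorem}

Thus one historical trial is insufficient even when the normal family of priors is correct. Two trials suffice, but only for tests that give some value of the bias a special role, as the prior of \cite{walsh} does for zero. Theorem \ref{thm:upper} does not require the biases to be centered at that value.

\subsection{Strict type I error control}

The decision rule of \cite{walsh} is two-sided. For such rules, the type I error guarantee needs no assumption on the biases.

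\begin{theorem}
\label{thm:two}
Let $0<\Delta<\infty$, and let $\pP^\pm$ be the power of the two-sided test $1\{|Z|>z\}$.
\begin{enumerate}
\item In either setting of Theorem \ref{thm:upper}, there is a test whose type I error rate is exactly $2\alpha$ at every fixed $b\in\R^k$, and which has $\pi(\delta)>\pP^\pm(\delta)$ for $0<|\delta|\le\Delta$ under every law allowed in that setting.
\item Take $m$, the class of laws and any invariance requirement as in one of the cases of Theorem \ref{thm:lower}. A test with $\pi(0)\le2\alpha$ and $\pi(\delta)\ge\pP^\pm(\delta)$ for $0<|\delta|\le\Delta$, under all those laws, equals $1\{|Z|>z\}$ almost everywhere.
\end{enumerate}
\end{theorem}

This is consistent with \cite{kopp}, because power is averaged over the biases. At a fixed $b$, the test may lose power.

\section{Asymptotic behavior}
\label{sec:asymptotic}

We return to one-sided tests and IID biases. A test of level $\alpha$ can add rejections only by withdrawing some that PROCOVA would make. Safety limits which ones it may withdraw.

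\begin{lemma}
\label{lem:veto}
If $T$ is $\Delta$-safe, then for every $G$ and every $x>0$,
\[
\E_{G,0}\big[(1-T)\,1\{Z>z+x\}\big]\le(m+1)\,e^{1-\Delta x}.
\]
In particular, for any $m$, a test that is $\Delta$-safe for all $\Delta$ equals $\TP$ almost everywhere.
\end{lemma}

So the historical data can rarely overturn a result that exceeds the critical value by much more than $(\log m)/\Delta$. This suggests the following benchmark, which resembles the limited translation rules of Efron and Morris \cite{em}. For $\kappa\in[0,\infty]$, let $T^*_{\kappa,\tau}$ reject when
\[
Z>z+\kappa\qquad\text{or}\qquad U>d_\tau,
\]
where $d_\tau=d_\tau(\kappa)$ gives size $\alpha$ under $G_\tau$. Let $\Pi_\kappa(\tau,\delta)$ be its power under $G_\tau$, which is a bivariate normal probability. The endpoints are PROCOVA, $\Pi_0=\pP$, and the Bayesian analysis with the true prior, $\Pi_\infty=\Phi(\delta s_\tau-z)$.

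\begin{theorem}
\label{thm:frontier}
Fix $\alpha$, $\rho$ and the variance bound $v$. Let $m\to\infty$ with $(\log m)/\Delta_m\to\kappa\in[0,\infty]$.
\begin{enumerate}
\item Every sequence of $\Delta_m$-safe tests $T_m$ satisfies
\[
\limsup_{m\to\infty}\pi_{T_m}(G_\tau,\delta)\le\Pi_\kappa(\tau,\delta)\qquad\text{for all }\tau\ge0,\ \delta>0.
\]
If $\kappa=0$, then $\pi_{T_m}(G,\delta)\to\pP(\delta)$ for every $G$ and $\delta$.
\item There is a sequence of randomized $\Delta_m$-safe tests $T_m$, not depending on $\tau$ or $\delta$, with
\[
\lim_{m\to\infty}\pi_{T_m}(G_\tau,\delta)=\Pi_\kappa(\tau,\delta)\qquad\text{for all }\tau\ge0,\ \delta>0.
\]
\end{enumerate}
\end{theorem}

\subsection{Power}

For $0<\kappa<\infty$ and $\delta>0$, uniqueness in the Neyman--Pearson lemma gives $\Pi_0<\Pi_\kappa<\Pi_\infty$. Hence safe tests recover the whole Bayesian gain exactly when $\Delta_m=o(\log m)$, which includes every fixed $\Delta$.

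This gain is substantial. Take $\rho=1$, $\alpha=0.025$ and an effect at which PROCOVA has power $50\%$. The limiting power is $67\%$ when $n\lambda^2=1$, and $79\%$ when the prognostic model is unbiased. PROCOVA would need $1.5$ and $2$ times as many subjects, respectively, to match these figures.

\subsection{Type I error}

In part 2 of Theorem \ref{thm:frontier}, only the power gain is asymptotic, and only the power gain uses normality of the biases. Each $T_m$ has type I error rate exactly $\alpha$ at $\delta=0$, and loses no power on $(0,\Delta_m]$, for every $G$. No moment conditions are needed, and the historical trials may be smaller than the target trial.

\section{Discussion}
\label{sec:discussion}

In model \eqref{eq:model}, a prior on the prognostic bias can be learned with no loss in either average error rate, over a bounded range of effects. The three studies used for the study-level prior in the Alzheimer's disease example of \cite{walsh} meet both of our thresholds.

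These results describe what is possible, and our tests are not tuned for practice. The gain in \eqref{eq:gain} is numerically negligible. It nevertheless has a second use: in the proof of Theorem \ref{thm:frontier}, it pays for the rare occasions when the learned prior is wrong. That theorem gives no rate of convergence, so the largest safe gain for moderate $m$ remains open. We have also not treated unknown variances, or the optimal power at non-normal $G$ when $\kappa>0$.

Finally, apart from the size statement in Theorem \ref{thm:two}, our guarantees average over biases that are exchangeable across trials. They do not protect against systematic drift over time. They also presume that the prognostic model was not trained on the $m$ historical trials.

\appendix

\section{Proofs of technical results}

Let $e_0,\dots,e_m$ be the standard basis of $\R^k$. Write $f_\delta(a)=\Phi(\Phi^{-1}(a)+\delta)$ for the power of PROCOVA at level $a$. This is concave in $a$ when $\delta\ge0$.

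\begin{lemma}
\label{lem:shift}
Let $C\ge1$, and take $\gamma=\rho/(48C)$ and $c\ge84k\rho\Delta$ in \eqref{eq:g}. In either setting of Theorem \ref{thm:upper}, $\E_0\,g(X)=0$ and
\[
\E_\delta\big[g(X)-C\delta\,g(X)^2\big]\ge\frac{\gamma\rho\delta}{3k}\,\E_0\Big[\frac1{Q(X)}\Big]\qquad(0<\delta\le\Delta).
\]
\end{lemma}

\begin{proof}
Put $u=x-\bar x\mathbf 1$, $w=Ax$, $g_j(x)=\gamma u_j/Q(x)$ and $t=\rho\delta$. Then $|u|\le|w|$ and $\langle u,w\rangle=|u|^2$. The effect shifts $X$ by $te_0$, so exchangeability gives, for any continuous $F$,
\begin{equation}
\label{eq:sym}
\E_\delta F(g(X))=\frac1k\sum_{j=0}^m\E_0F\big(g_j(X+te_j)\big).
\end{equation}
Since $\sum_jg_j=0$, the case $\delta=0$ gives $\E_0g(X)=0$.

Differentiating, we find
\[
\sum_j\partial_j\frac{u_j}Q=\frac mQ-\frac{2|u|^2}{Q^2}=:D,\qquad
\partial_j^2\frac{u_j}Q=-\frac{4(m/k)w_j+2A_{jj}u_j}{Q^2}+\frac{8u_jw_j^2}{Q^3}.
\]
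The second derivative is at most $14Q^{-3/2}\le14/(cQ)$ in absolute value. The function $\sqrt Q$ is $1$-Lipschitz and at least $c$, and $t\le c/(84k)$. Hence $Q\ge Q(x)/2$ on the segment from $x$ to $x+te_j$. With $Q$ and $D$ evaluated at $x$, Taylor's theorem gives
\[
\sum_jg_j(x+te_j)\ge\gamma tD-\frac{14k\gamma t^2}{cQ}\ge\gamma t\Big(D-\frac1{6Q}\Big).
\]
Since $kt^2\le c^2$, we also have
\[
C\delta\sum_jg_j(x+te_j)^2\le C\delta\,\frac{4\gamma^2(2|u|^2+2kt^2)}{Q^2}\le\frac{8C\delta\gamma^2}Q=\frac{\gamma t}{6Q}.
\]
By \eqref{eq:sym}, it remains to show that $\E_0D\ge\frac23\E_0[1/Q]$. In setting (ii) this is immediate, because $D\ge(m-2)/Q$.

In setting (i), the $X_j$ are IID when $\delta=0$. We use $Q^{-2}=\int_0^\infty se^{-sQ}\,ds$. For $i\ne j$, Fubini's theorem gives
\[
\E_0\frac{X_iX_j}{Q^2}=\int_0^\infty se^{-sc^2}\big(\E_0X_0e^{-sX_0^2}\big)^2\big(\E_0e^{-sX_0^2}\big)^{m-1}\,ds\ge0.
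\]
Now $|u|^2=(m/k)|x|^2-k^{-1}\sum_{i\ne j}x_ix_j$, so $\E_0[|u|^2/Q^2]\le(m/k)\E_0[1/Q]$. Therefore
\[
\E_0D\ge\frac{m(m-1)}{m+1}\,\E_0\frac1Q\ge\frac23\,\E_0\frac1Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $K=\Delta+z+1$, so that $|g|\le\gamma/(2c)\le1/(4K)$. Define $h=h(g)$ by $\Phi(h-z)=\alpha+\varphi(z)g$. Then $h(0)=0$, and $h'=e^{-zh+h^2/2}\le2$ as long as $|h|\le1/(2K)$. So $h$ is well defined and $|h|\le1/(2K)$ on the range of $g$.

The test rejects when $Z+h(g(X))\ge z$. We have $|\partial_0g|\le3\gamma/c^2$ and $6\rho\gamma/c^2<1$. Hence this statistic increases when $(Z,X_0)$ moves in the direction $(1,\rho)$, and $\pi$ is nondecreasing. Also $\pi(0)=\alpha+\varphi(z)\E_0g(X)=\alpha$.

Given $X$, the rejection probability is $F(g)=\Phi(h(g)-z+\delta)$. For $0<\delta\le\Delta$,
\[
F'=\varphi(z-\delta)e^{-\delta h},\qquad|F''|=\delta\varphi(z-\delta)e^{-(\delta+z)h+h^2/2}\le2\delta\varphi(z-\delta).
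\]
Thus $F(g)-\pP(\delta)\ge\varphi(z-\delta)(g-\delta g^2)$. Lemma \ref{lem:shift} with $C=1$ gives \eqref{eq:gain}.
\end{proof}

\begin{lemma}
\label{lem:plane}
For $y\in\R^2$, let $q_t(y)=e^{-t|y|^2}$ and $w_t(y)=t|y|+t+t^2|y|^2$. Suppose that $r\ge0$ is bounded and measurable, and that $\int rq_t\le C\int\sqrt r\,w_tq_t$ for all $t\in(0,1]$. Then $r=0$ almost everywhere.
\end{lemma}

\begin{proof}
In two dimensions, rescaling $y$ by $\sqrt t$ shows that $M=\sup_{0<t\le1}\int w_t^2q_t$ is finite. The Cauchy--Schwarz inequality gives $\int rq_t\le C^2M$. Letting $t\to0$ shows that $r$ is integrable. Now apply Cauchy--Schwarz only outside a disc:
\[
\int rq_t\le C\int_{|y|\le R}\sqrt r\,w_t+C\Big(M\int_{|y|>R}r\Big)^{1/2}.
\]
Letting $t\to0$ and then $R\to\infty$ gives $\int r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (a), let $L=\R^2$ and $\nu=e_0$. In cases (b) and (c), let $L=\mathbf 1^\perp\subset\R^3$ and $\nu=e_0-\mathbf 1/3$. In each case $L$ is a plane, $\nu\in L$ and $|\nu|\le1$. Put $\psi=T-\TP$, and let $\Psi(\delta,y)$ be the mean of $\psi$ when $Z$ has mean $\delta$ and $S$ has the fixed mean vector $y$. Define
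\[
J_t(\delta)=\int_L\Psi(\delta,y+\rho\delta\nu)\,q_t(y)\,dy=\int_L\Psi(\delta,y)\,q_t(y-\rho\delta\nu)\,dy.
\]

Each $J_t(\delta)$ is a positive multiple of $\pi_T(\delta)-\pP(\delta)$ under a permitted law. In case (a), that law is $G_\tau$ with $\tau^2=1/(2t)$. The same law works in case (c), because $\Psi$ then depends only on the projection of the mean of $S$ onto $L$. In case (b), take $b=y-\rho\delta\mathbf 1/3$, where $y$ has density proportional to $q_t$ on $L$. This law is exchangeable.

Safety therefore gives $J_t(0)\le0\le J_t(\delta)$ for $0<\delta\le\Delta$. Since $J_t$ is smooth, $J_t(0)=0$ and $J_t'(0)\ge0$. Write $\E_y$ for expectation at $\delta=0$ and mean vector $y$, and set
\[
r(y)=\E_y\big[|\psi|\,|Z-z|\big]=-\E_y\big[\psi\,(Z-z)\big].
\]
The inequality $J_t'(0)-zJ_t(0)\ge0$ reads
\[
\int_Lrq_t\le-\rho\int_L\E_y[\psi]\,\partial_\nu q_t.
\]
For every $s>0$ we have $\E_y|\psi|\le\Prob(|Z-z|\le s)+r/s\le s+r/s$, so $\E_y|\psi|\le2\sqrt r$. Also $|\partial_\nu q_t|\le2t|y|q_t$. Lemma \ref{lem:plane} shows that $r(y)=0$ for some $y$. The density of $(Z,S)$ is positive, so $\psi=0$ almost everywhere.
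\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
1. The function $\Omega(x)=\varphi(\Phi^{-1}(\alpha+x))-\varphi(\Phi^{-1}(\alpha-x))$ is smooth and odd, with $\Omega'(0)=2z>0$. It has a smooth odd inverse $x(g)$ on some interval $|g|\le g_*$, with $|x(g)|<\alpha$. Reject when
\[
1-\Phi(Z)\le\alpha+x(g(X))\qquad\text{or}\qquad\Phi(Z)\le\alpha-x(g(X)).
\]
Given $X$, the rejection probability is $F(\delta,g)=f_\delta(\alpha+x(g))+f_{-\delta}(\alpha-x(g))$. We have $F(0,g)=2\alpha$, which proves the size statement for every fixed $b$.

By construction $\partial_\delta F(0,g)=g$. So $\partial_g^2F$ and its $\delta$-derivative both vanish at $\delta=0$, and $|\partial_g^2F|\le C_1\delta^2$ on $[0,\Delta]\times[-g_*,g_*]$. On $[0,\Delta]$ we also have
\[
\partial_gF(\delta,0)=\frac{\varphi(z-\delta)-\varphi(z+\delta)}{2z\varphi(z)}\ge c_1\delta
\]
for some $c_1>0$. With $C=\max(1,C_1/c_1)$, it follows that
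\[
F(\delta,g)-\pP^\pm(\delta)\ge\partial_gF(\delta,0)\,(g-C\delta g^2).
\]
Apply Lemma \ref{lem:shift} with this $C$, taking $c$ large enough that $|g|\le g_*$. This proves the claim for $\delta>0$. The case $\delta<0$ follows because the test is unchanged by $(Z,X)\mapsto(-Z,-X)$, and both classes of laws are closed under $b\mapsto-b$.

2. Define $J_t$ as in the previous proof, with $\psi=T-1\{|Z|>z\}$. Now $J_t(0)=0$ is a local minimum, so $J_t''(0)\ge0$. Put $r(y)=\E_y[|\psi|\,|Z^2-z^2|]$. The inequality $J_t''(0)+(1-z^2)J_t(0)\ge0$ reads
\[
\int_Lrq_t\le\int_L\big(-2\rho\,\E_y[\psi Z]\,\partial_\nu q_t+\rho^2\,\E_y[\psi]\,\partial_\nu^2q_t\big).
\]
Splitting according to whether $\big||Z|-z\big|\le s$ gives $\E_y[|\psi|(1+|Z|)]\le C_2(s+r/s)$ for all $s>0$, where $C_2$ depends only on $z$. This expectation is therefore at most $2C_2\sqrt r$. Both derivatives of $q_t$ are at most $4w_tq_t$ in absolute value. Lemma \ref{lem:plane} again gives $\psi=0$ almost everywhere.
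\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:veto}]
Let $G^-$ be $G$ shifted by $-\rho\Delta$. Apply safety at $\delta=\Delta$ to the mixture $(1-1/k)G+G^-/k$. With probability $k^{-1}(1-1/k)^m\ge1/(ek)$, the bias $b_0$ is drawn from $G^-$ and all the others from $G$. On this event $S$ has the same law as under $(G,0)$, while $Z\sim N(\Delta,1)$ independently. Hence
\[
\frac1{ek}\,\E_{G,0}\big[(1-T)e^{\Delta Z-\Delta^2/2}\big]\le1-\pP(\Delta)=\E_{G,0}\big[1\{Z\le z\}e^{\Delta Z-\Delta^2/2}\big]\le e^{\Delta z-\Delta^2/2}.
\]
Restricting the first expectation to $Z>z+x$ gives the bound. If it holds for all $\Delta$, then $T=1$ almost everywhere on $\{Z>z\}$. The level constraint then forces $T=\TP$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}, part 1]
Fix $G$. The historical data are independent of $(Z,S_0)$, and their law does not involve $\delta$. Averaging over them turns $T_m$ into a test $\bar T_m(Z,S_0)$ with the same power. Every subsequence has a further subsequence converging weak-$*$ in $L^\infty(\R^2)$ to a test $\bar T$, and rejection rates converge along it. The limit has size at most $\alpha$.

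For $x>\kappa$ we have $(m+1)e^{-\Delta_mx}\to0$. So Lemma \ref{lem:veto} gives $\bar T=1$ almost everywhere on $\{Z>z+\kappa\}$. If $\kappa=0$, this forces $\bar T=\TP$. If $\kappa>0$ and $G=G_\tau$, then $(T^*_{\kappa,\tau}-\bar T)(e^{\delta U}-e^{\delta d_\tau})\ge0$ almost everywhere. Taking expectations under the null shows that $\bar T$ has power at most $\Pi_\kappa(\tau,\delta)$.
\end{proof}

\section{Attaining the limiting power}

This appendix proves part 2 of Theorem \ref{thm:frontier}. If $\kappa=0$, use $\TP$. Assume from now on that $\kappa>0$, so that $\Delta_m=O(\log m)$. Wherever $T^*_{\kappa,\tau}-\TP$ is nonzero, it has the sign of $U-d_\tau$. Therefore
\begin{equation}
\label{eq:margin}
\frac{\Pi_\kappa(\tau,\delta)-\pP(\delta)}\delta=e^{-\delta^2s_\tau^2/2}\,\E_{G_\tau,0}\Big[|T^*_{\kappa,\tau}-\TP|\,\frac{|e^{\delta U}-e^{\delta d_\tau}|}\delta\Big]
\end{equation}
is positive for $\delta>0$ and has a positive limit as $\delta\to0$.

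Fix $\epsilon\in(0,1)$ and restrict $\tau$ to $[0,1/\epsilon]$. Constants below may depend on $\epsilon$, but not on $m$, $G$, $\tau$ or $\delta$. Choose disjoint sets $I,J\subset\{4,\dots,m\}$, each of size $\ell=\lfloor(m-3)/2\rfloor$. We use $J$ to make the level exact and $I$ to learn and check the prior.

\paragraph{Step 1: the target level.}
Define
\[
a_\tau(s)=\epsilon\alpha+(1-\epsilon)\,\Phi\Big(\max\Big\{-z-\kappa,\ \frac{\rho s}{1+\tau^2}-d_\tau\Big\}\Big).
\]
With $\epsilon=0$, this would be the conditional level of $T^*_{\kappa,\tau}$ given $S_0=s$. So $a_\tau(S_0)$ has mean $\alpha$ under $(G_\tau,0)$. The functions $a_\tau$ are nondecreasing and uniformly Lipschitz. Since $d_\tau$ is continuous, they depend continuously on $\tau$ in the supremum norm. We can choose $\kappa'\in(0,\kappa)$, $\zeta>0$ and $s_*$ such that, for all $\tau$,
\[
\Phi(-z-\kappa')+3\zeta\le a_\tau\le1-3\zeta,\qquad a_\tau(s)\ge\alpha+3\zeta\quad(s\ge s_*).
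\]
Because $\kappa'<\kappa$, there is $\eta\in(0,1/2)$ with $e^{\kappa'\Delta_m}\le m^{1-2\eta}$ for large $m$.

We next undo the noise $\xi_0$. Take a probability density whose Fourier transform is smooth, even and compactly supported, and let $\mathcal K_h$ be its rescaling to bandwidth $h$. Dividing the transform of $\mathcal K_h$ by the characteristic function of $\xi_0$ gives the transform of a real integrable function $\mathcal L_h$. Set $\psi_\tau=a_\tau*\mathcal L_h$, and let $h\to0$ so slowly that $\|\mathcal L_h\|_1=o(m^{1/8})$. For large $m$, both $|\psi_\tau|$ and the Lipschitz constant of $\psi_\tau$ are at most $m^{1/8}$. The function
\[
\tilde a_\tau(s)=\E\,\psi_\tau(s+\xi_0)=(a_\tau*\mathcal K_h)(s)
\]
is nondecreasing, and $\sup_{\tau,s}|\tilde a_\tau(s)-a_\tau(s)|\to0$.

\paragraph{Step 2: an exact test for each $\tau$.}
Let $\theta:\R\to[0,1]$ be Lipschitz, equal to $1$ within distance $\zeta$ of $\alpha$ and to $0$ beyond distance $2\zeta$. Put
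\[
W=\frac1{\ell+1}\sum_{j\in J}\psi_\tau(X_j),\qquad W^+=W+\frac{\psi_\tau(X_0)}{\ell+1},\qquad
B_\tau=\alpha+\E_{\xi_0}\big[\theta(W^+)\{\psi_\tau(X_0)-W^+\}\big],
\]
where the expectation is over $\xi_0$ alone. Since $W^+$ is the average over $J\cup\{0\}$, exchangeability gives $\E_{G,0}B_\tau=\alpha$ for every $G$.

Consider the change in the bracket when $W^+$ is replaced by $W$. As a function of $y=\psi_\tau(X_0)$, it vanishes at $y=0$ and has Lipschitz constant $O(m^{1/8}/\ell)$ on $|y|\le m^{1/8}$. Hence
\begin{equation}
\label{eq:B}
B_\tau=\alpha+\theta(W)\{\tilde a_\tau(S_0)-W\}+O(m^{-3/4}),
\end{equation}
and the remainder also has Lipschitz constant $O(m^{-3/4})$ in $S_0$. For large $m$, it follows that:
\begin{itemize}
\item $\Phi(-z-\kappa')\le B_\tau\le1-\zeta/2$ always;
\item $B_\tau\ge\alpha-O(m^{-3/4})$ if $S_0\ge s_*$;
\item $B_\tau\ge\alpha+\zeta$ if $S_0\ge s_*$ and $|W-\alpha|\le\zeta$.
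\end{itemize}

Let $\pi_{m,\tau}(G,\delta)$ be the power of the test that rejects when $Z+\Phi^{-1}(B_\tau)\ge0$. It equals $\E_{G,\delta}f_\delta(B_\tau)$, which is $\alpha$ at $\delta=0$. By \eqref{eq:B}, the slope of $\Phi^{-1}(B_\tau)$ in $S_0$ is at least $-O(m^{-3/4})$. So for large $m$ the statistic increases in the direction $(1,\rho)$, and $\pi_{m,\tau}(G,\delta)\le\alpha$ for all $\delta\le0$.

Suppose that $\tau_m\to\tau$ and that $G^{(m)}\to G_\tau$ weakly. By Scheff\'e's lemma, the law of $S_0$ converges in total variation for each $\delta$. The mean of $W$ is $\frac\ell{\ell+1}\E_{G^{(m)},0}\,\tilde a_{\tau_m}(S_0)\to\alpha$, and its variance is $O(m^{-3/4})$. Thus $W\to\alpha$ in probability. Equation \eqref{eq:B} and the concavity of $f_\delta$ give, for $\delta\ge0$,
\begin{equation}
\label{eq:limit}
\pi_{m,\tau_m}(G^{(m)},\delta)\to\E_{G_\tau,\delta}f_\delta(a_\tau(S_0))\ge\epsilon\,\pP(\delta)+(1-\epsilon)\Pi_\kappa(\tau,\delta).
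\end{equation}
Given $b$, the effect is a Gaussian shift. So every power function has first and second derivatives bounded by a constant depending only on $\rho$. By the Arzel\`a--Ascoli theorem, the functions in \eqref{eq:limit} and their first derivatives converge uniformly on bounded intervals.

\paragraph{Step 3: no power is lost when the prior fits.}
Let $F_G$ be the distribution function of $X_1$ under $G$. Put $\omega=2\kappa'/\rho$ and $C_0=2\exp\{\omega^2(v+\epsilon^{-2})/2\}$. Call the pair $(G,\tau)$ \emph{good} if
\begin{equation}
\label{eq:good}
\|F_G-F_{G_\tau}\|_\infty\le2m^{-1/4}\qquad\text{and}\qquad F_G(x)\le2C_0e^{\omega x}+m^{\eta-1}\ \text{ for all }x.
\end{equation}
We claim that, for large $m$, every good pair has $\pi_{m,\tau}(G,\delta)\ge\pP(\delta)$ on $(0,\Delta_m]$.

If not, there is a subsequence of counterexamples $(G^{(m)},\tau_m,\delta_m)$ with $\tau_m\to\tau$ and $\delta_m\to\delta_\infty\in[0,\infty]$. The first condition in \eqref{eq:good} and L\'evy's continuity theorem give $G^{(m)}\to G_\tau$ weakly. If $\delta_\infty$ is finite, then \eqref{eq:margin} and the convergence of derivatives in \eqref{eq:limit} show that $\{\pi_{m,\tau_m}(G^{(m)},\delta_m)-\pP(\delta_m)\}/\delta_m$ has a positive limit. This is a contradiction.

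If $\delta_\infty=\infty$, consider the ratio of type II error rates, $R_\delta(a)=\{1-f_\delta(a)\}/\{1-\pP(\delta)\}$, which decreases in $a$. The function $(\log\Phi)'$ is decreasing and is at most $1+\delta$ at $-\delta$. Hence
\begin{equation}
\label{eq:mills}
R_\delta(\Phi(-z-x))=\frac{\Phi(z+x-\delta)}{\Phi(z-\delta)}\le e^{x(1+\delta)}\qquad(x,\delta\ge0).
\end{equation}
Take $\delta=\delta_m$, which is $O(\log m)$. The three bounds of Step 2 give, for large $m$,
\[
\E R_\delta(B_{\tau_m})\le R_\delta(\alpha+\zeta)+2\,\Prob(|W-\alpha|>\zeta)+e^{\kappa'(1+\delta)}\,\Prob(S_0<s_*).
\]
The first two terms tend to zero. Since $\Prob(\xi_0\le0)\ge1/2$, we have $\Prob(S_0<s_*)\le2F_{G^{(m)}}(s_*-\rho\delta)$. By \eqref{eq:good}, the third term is $O(e^{-\kappa'\delta}+m^{-\eta})$, which also tends to zero. But a counterexample has $\E R_\delta(B_{\tau_m})>1$. This proves the claim.

\paragraph{Step 4: learning the prior safely.}
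Let $\hat F$ be the empirical distribution function of $(X_j)_{j\in I}$. Let $\hat\tau$ be the smallest minimizer of $\|\hat F-F_{G_\tau}\|_\infty$ over $[0,1/\epsilon]$. Consider three checks:
\[
\max_{1\le j\le3}|X_j|\le m,\qquad\|\hat F-F_{G_{\hat\tau}}\|_\infty\le m^{-1/4},\qquad\frac1\ell\sum_{j\in I}e^{-\omega X_j}\le C_0.
\]
With probability $\epsilon$, run the test of Theorem \ref{thm:upper}(i), using historical trials $1$ and $2$ and $\Delta=\Delta_m$. Otherwise, run the test of Step 2 with $\tau=\hat\tau$ if all three checks pass, and run $\TP$ if any fails. The checks and $\hat\tau$ are independent of the data used by these last two tests. So the combined test has rejection rate $\alpha$ at $\delta=0$, and at most $\alpha$ for $\delta<0$.

We bound the probability that the checks pass although $(G,\hat\tau)$ is not good. If the first condition in \eqref{eq:good} fails, the second check implies $\|\hat F-F_G\|_\infty>m^{-1/4}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, this has probability at most $2e^{-2\ell/\sqrt m}$. If the second condition fails, it does so at a nonrandom $x$ with $F_G(x)>m^{\eta-1}$. The third check then implies $\hat F(x)\le C_0e^{\omega x}<F_G(x)/2$. By Chernoff's bound, this has probability at most $e^{-\ell m^{\eta-1}/8}$. Let $\varepsilon_m$ be the sum of these two bounds. It decays faster than any power of $m$.

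Put $q=\Prob_G(|X_1|\le m)$. The first check is independent of the other two and of $\hat\tau$. So the probability of using a pair that is not good is at most $q^3\varepsilon_m$.

For any pair, good or not,
\[
\pP(\delta)-\pi_{m,\tau}(G,\delta)\le C_3\,m\,\delta\,\varphi(z-\delta)\qquad(0<\delta\le\Delta_m).
\]
For $\delta\le1$, this holds because the two power functions agree at zero and have bounded derivatives. For $\delta>1$, \eqref{eq:mills} bounds the left side by $e^{\kappa'(1+\delta)}\Phi(z-\delta)$, and $\Phi(z-\delta)/\varphi(z-\delta)$ is bounded.

The branch that uses Theorem \ref{thm:upper} has $k=3$, $c=O(\log m)$ and $\E_{G,0}[1/Q]\ge q^3/(c^2+3m^2)$. By \eqref{eq:gain} and Step 3, the power of the combined test exceeds $\pP(\delta)$ by at least
\[
\delta\,\varphi(z-\delta)\,q^3\Big\{\frac{\epsilon\rho^2}{432(c^2+3m^2)}-C_3\,m\,\varepsilon_m\Big\}\qquad(0<\delta\le\Delta_m).
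\]
The term in braces does not depend on $G$, and it is positive for large $m$. The combined test is then $\Delta_m$-safe.

\paragraph{Step 5: the limiting power.}
Let the true distribution be $G_{\tau_m}$, where $\tau_m\to\tau$ in $[0,1/\epsilon]$. The variables $e^{-\omega X_j}$ have mean at most $C_0/2$ and bounded variance, and $\|\hat F-F_{G_{\tau_m}}\|_\infty=O_P(m^{-1/2})$. So all three checks pass with probability tending to one, and $\hat\tau\to\tau$ in probability. By \eqref{eq:limit}, the power at any $\delta_m\to\delta$ in $[0,1/\epsilon]$ has lower limit at least $(1-\epsilon)^2\Pi_\kappa(\tau,\delta)$.

Since $\Pi_\kappa$ is continuous, compactness shows that for large $m$ the power is at least $\Pi_\kappa(\tau,\delta)-3\epsilon$ on all of $[0,1/\epsilon]^2$. Choose $m_2<m_3<\cdots$ so that this bound and safety both hold with $\epsilon=1/i$ whenever $m\ge m_i$. Let $T_m$ be the test with $\epsilon=1/i$ for $m_i\le m<m_{i+1}$, and let $T_m=\TP$ for $m<m_2$. Every $T_m$ is $\Delta_m$-safe, and $\liminf_m\pi_{T_m}(G_\tau,\delta)\ge\Pi_\kappa(\tau,\delta)$ for all $\tau\ge0$ and $\delta>0$. Part 1 gives the matching upper bound. \qed

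\end{document}
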